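# Two Tokens of Slack: Limits of Commitment under a Worst-Case Total-Correlation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion decoder can certify a parallel commitment by bounding its total correlation over all joint laws with the current marginals. Contextual Commitment (CoCom) uses a majorization bound for this purpose. We determine how much the exact worst case could improve its commitments. After its two least confident positions are deleted, any certifiable set passes the majorization test at the same budget. This holds for every budget and vocabulary, and one deletion does not always suffice. We next count forward passes, assuming exact conditional marginals and a common fixed order, and averaging over target sequences. On every target, CoCom's rule uses at most six times the passes of any prefix decoder certified at the same budget. The best constant tends to exactly three as the budget tends to zero. Both guarantees fail for the entropy-only bound of EB-Sampler. On $V$ symbols, its worst-case loss is $\ln\ln V+O(1)$ tokens per step and, at a fixed budget, a factor $(1+o(1))\ln\ln V/\ln\ln\ln V$ in passes.

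## 1 Introduction

Masked diffusion models return one distribution per unresolved position. Sampling several positions independently incurs an error equal to their total correlation, which these distributions do not determine. CoCom (Anonymous, 2027) therefore asks that a budget $\beta$ hold for every compatible joint law. It enforces this requirement through an upper bound built from the majorization meet of the marginals.

That paper shows that its bound can be loose, but leaves open what the slack costs the decoder. The best general estimate of the slack is one nat (Compton, 2022), whereas CoCom's reported budgets lie between 0.15 and 0.5 nats. Moreover, no fixed additive error controls the number of commitments, because arbitrarily many confident predictions fit inside it.

Consider a fair bit followed by a bit that equals one with small probability $a$. The majorization bound is about $a\ln(1/a)$, while no coupling has mutual information above $O(a)$. The bound is thus loose by an unbounded factor. We show that, in every family of marginals, deleting just two positions pays for all the slack.

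We prove three results.

- **Tokens.** The largest certifiable set exceeds the largest set admitted by the majorization bound by at most two positions. Four binary marginals attain this difference.
- **Passes.** With exact marginals and a common fixed order, no prefix decoder certified at the same budget improves CoCom's target-averaged pass count by more than a factor of six, even if it knows the target. The sharp constant tends to three as $\beta\downarrow0$.
- **The value of the meet.** For the entropy-only bound, both losses grow with the vocabulary. We determine their leading terms.

## 2 Related Work

**Dependence budgets.** EB-Sampler bounds total correlation by the sum of the marginal entropies minus the largest (Ben-Hamu et al., 2025). Asadov et al. (2026) take this as the reference for what marginal rules can certify and note that it is exact for equal marginals. CoCom strengthens it using the meet. We measure the distance of both bounds from the exact certificate.

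**Minimum-entropy coupling.** Computing the exact certificate is the NP-hard minimum-entropy coupling problem (Kovačević et al., 2015). The meet is within one bit of optimal for two marginals (Cicalese et al., 2019). For any number of marginals it is within two bits (Li, 2021), and sharply within one nat (Compton, 2022). Profiles give stronger lower bounds (Compton et al., 2023; Shkel & Yadav, 2023), and Wang (2026) gives an additive approximation scheme. These results concede extra entropy, whereas our comparisons keep the budget fixed.

We use the greedy coupling of Kocaoglu et al. (2017). Our envelope is a shift of the remaining-mass function of Compton et al. (2023), and the one-nat part of Lemma A.1 is their argument. Lemma A.3 uses their profiles. Keeping the largest atom intact also appears in Li's construction.

**Round complexity.** Cai & Li (2026) bound the rounds of a random-order scan with an entropy budget. Wen et al. (2026) determine optimal round counts for structured families under a constraint on the true error. We adopt their averaging over target sequences. Our lower bound concerns worst-case certificates and holds for each individual target.

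## 3 Limits of Certified Commitment

We introduce a concave cost above the majorization bound and compare it with the exact certificate at one state. Concavity then carries the comparison across steps. Appendix A proves the upper bounds, and Section 4 gives the matching examples.

### 3.1 Decoding state and certificates

Let $(p_i)_{i\in M}$ be finitely many marginals on $V$ symbols. Entropies are in nats, $H_i=H(p_i)$, and $h$ is the binary entropy function. The *uncertainty* of $p$ is $\varepsilon(p)=1-\max_v p(v)$. We write $\varepsilon_S=\max_{i\in S}\varepsilon(p_i)$, and the least confident positions are those of largest uncertainty. Maxima over empty sets are zero.

For $S\subseteq M$, let $\Gamma(p_S)$ be the set of couplings and $m_S$ the greatest lower bound of the marginals under majorization. The exact, CoCom, and entropy-only costs are

$$
\begin{aligned}
\mathrm{TC}^*(S)&=\textstyle\sum_{i\in S}H_i-\min_{Q\in\Gamma(p_S)}H(Q),\\
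B(S)&=\textstyle\sum_{i\in S}H_i-H(m_S),\\
B_{\rm ent}(S)&=\textstyle\sum_{i\in S}H_i-\max_{i\in S}H_i.
\end{aligned}
$$

Each is zero on the empty set and nondecreasing under inclusion. Let $k_{\rm opt}$, $k_B$, and $k_{\rm ent}$ be the largest sizes of subsets whose respective costs are at most $\beta$. Every bound valid for all compatible laws is at least $\mathrm{TC}^*$, so none admits more than $k_{\rm opt}$ positions.

### 3.2 A concave envelope

On $(0,1]$, put $d\mu=dy/y$ and define

$$
\psi_p(y)=\sum_v\min\{p(v),y\}-y,\qquad \psi_i=\psi_{p_i},\qquad \psi_S=\max_{i\in S}\psi_i .
$$

Then $\psi_p\ge0$, and direct integration gives $\int\psi_p\,d\mu=H(p)$. For any symbol $v_0$,

$$
\psi_p(y)\le\sum_{v\ne v_0}\min\{p(v),y\},\quad\text{with equality if }y\le p(v_0).\tag{1}
$$

The *envelope cost* is

$$
\Phi(S)=\int\Big(\sum_{i\in S}\psi_i-\psi_S\Big)d\mu .
$$

**Lemma 3.1 (Properties of the envelope).**

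(a) *$\mathrm{TC}^*\le B\le\Phi\le B_{\rm ent}$.*

(b) *$\Phi(S)$ is jointly concave in the marginals and nondecreasing in each $\psi_i$.*

(c) *If $|S\cap T|\le1$, then $\Phi(S\cup T)\ge\Phi(S)+\Phi(T)$. For disjoint sets,*

$$
\Phi(S\cup T)-\Phi(S)-\Phi(T)=\int\min\{\psi_S,\psi_T\}\,d\mu\ \ge\ h\big(\min\{\varepsilon_S,\varepsilon_T,\tfrac12\}\big).\tag{2}
$$

### 3.3 Tokens per step

**Theorem 3.2 (Two tokens).** *Let $|S|\ge2$, and obtain $T$ by deleting the two least confident positions of $S$, breaking ties arbitrarily. Then*

$$
B(T)\le\Phi(T)\le\mathrm{TC}^*(S)\le B(S).
$$

*Consequently $k_{\rm opt}\le k_B+2$ at every budget. For every sufficiently small $\beta>0$, some binary marginals give $k_{\rm opt}=k_B+2$.*

*Proof sketch.* A greedy coupling of $T$ has total correlation at least $\Phi(T)-\min\{1,2\varepsilon_T\}$. When $\varepsilon_T$ is small, an event of this coupling can be made the intersection of two events, one at each deleted position. This adds at least $h(\varepsilon_T)\ge2\varepsilon_T$. When $\varepsilon_T$ is large, the deleted positions contribute more than one nat to $\Phi(S)$. Appendix A.2 gives the details. □

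The theorem compares subsets. In a prescribed order, one step can lose many more tokens: append deterministic positions to the two bits of Section 1. We next show that such losses cost only a constant factor over a whole sequence.

### 3.4 Forward passes

Fix a target law $Q$ on length-$n$ sequences and an order, labeled $1,\dots,n$. The sequence forms one active block. A pass starting at $t$ receives the exact marginals $Q(X_i=\cdot\mid X_{<t})$.

A *prefix decoder* $A$ then commits a nonempty interval starting at $t$. Its choice may depend on $X_{<t}$, on $Q$ itself, and on independent randomness. It is *$\beta$-certified* if every committed interval $I$ satisfies $\mathrm{TC}^*(I)\le\beta$ under the marginals of that pass.

Let $N_A$ be its number of passes along $X\sim Q$. Let $N_B$ be the count for CoCom's commitment rule, which takes the longest prefix with $B\le\beta$. Define $\rho(\beta)$ as the supremum of $\mathbb EN_B/\mathbb EN_A$ over all lengths, vocabularies, targets, and $\beta$-certified prefix decoders.

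**Theorem 3.3 (A lower bound on every target).** *In this model, every target, every $\beta>0$, and every prefix decoder $A$ satisfy*

$$
\mathbb EN_B\le5\,\mathbb EN_A+\frac1\beta\,\mathbb E\sum_{I\text{ committed by }A}\mathrm{TC}^*(I).\tag{3}
$$

*Moreover, $\rho(\beta)\le\min\{6,\,2+1/\beta\}$. For all sufficiently small $\beta$,*

$$
3\le\rho(\beta)\le3+\eta(\beta),\qquad \eta(\beta)=\frac{14+\ln(2\ln(1/\beta))}{\ln(1/\beta)}.
$$

*In particular, $\lim_{\beta\downarrow0}\rho(\beta)=3$.*

*Proof sketch.* Conditional marginals are martingales, so $\Phi$ is a supermartingale. A pass that starts and is blocked inside an interval $J$ consumes at least $\beta$ of $\Phi(J)$. Hence at most $1+\Phi(J)/\beta$ passes start in $J$ on average. Theorem 3.2 splits each commitment $I$ of $A$ into at most five intervals of total envelope cost at most $\mathrm{TC}^*(I)$. For small budgets, a single cut beside the least confident position leaves cost at most $(1+\eta)\beta$. Appendices A.3 and A.4 give the details. □

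On product targets, the sum in (3) is an actual error. Suppose $A$ chooses its intervals deterministically from the returned marginals alone and samples each token from its marginal. It then follows a fixed partition. It follows the same partition on the target whose parts are independent worst-case couplings, where its forward KL error is $\sum_I\mathrm{TC}^*(I)$. If $A$ guarantees error at most $\xi$ on all targets, then $N_B\le5N_A+\xi/\beta$ on every product target.

### 3.5 The entropy-only rule

Define $\rho_{\rm ent}(\beta,V)$ in the same way as $\rho(\beta)$, with $B_{\rm ent}$ replacing $B$ and the vocabulary size fixed.

**Theorem 3.4 (Cost of omitting the meet).**

(a) *For all marginals and budgets,*

$$
k_{\rm opt}\le k_{\rm ent}+4+\big\lceil\ln(1+\tfrac12\ln V)\big\rceil .
$$

*For each $V$, some marginals and budget give $k_B-k_{\rm ent}\ge\ln\ln V-O(1)$.*

(b) *In the model of Section 3.4, for each fixed $\beta>0$ and as $V\to\infty$,*

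$$
\rho_{\rm ent}(\beta,V)=(1+o(1))\frac{\ln\ln V}{\ln\ln\ln V}.
$$

A prefix in increasing entropy order attains $k_{\rm ent}$. For $V\le350{,}000$, CoCom's scan in that order is therefore within six tokens of the best subset under the best certificate.

**Scope and limitations.** Theorems 3.2 and 3.4(a) apply to any marginals, including those of a trained network. The pass bounds assume exact conditionals, so pending embeddings play no role in them. They do not compare different orders, and target averages can differ from averages along generated text.

Our upper bounds concern commitments only. CoCom's pending strength $\alpha$ has no constant-factor guarantee. For the two bits of Section 1, take $\beta=\mathrm{TC}^*(M)/2$ and commit the first. Retaining the second with probability $\alpha$ has exact worst-case cost $\alpha\,\mathrm{TC}^*(M)$, which permits $\alpha=1/2$. CoCom charges $\alpha h(a)$ and permits only $O(1/\ln(1/a))$.

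## 4 Matching Examples

Binary marginals are totally ordered by majorization, so $B=B_{\rm ent}$ in the first two examples.

### 4.1 Two tokens and three passes

**Proposition 4.1.** *Take four Bernoulli marginals with parameters $\frac12,4\delta,2\delta,\delta$, in this order, and let $\beta=h(2\delta)+h(\delta)-\delta$. For all sufficiently small $\delta$, $k_{\rm opt}=4$ and $k_B=2$. On the product target, CoCom takes three passes and a certified decoder takes one.*

*Proof.* The inequality $\mathrm{TC}^*(M)\le\beta$ says that every coupling has entropy at least $\ln2+h(4\delta)+\delta$. Suppose this fails along a sequence $\delta\to0$.

Put $Z=(X_2,X_3,X_4)$. Write $\Pr(Z=w)=\delta u_w$ for $w\ne000$, and let $u=\sum_wu_w\in[4,7]$. Since $\Pr(X_1=1\mid Z=000)=\frac12+O(\delta)$,

$$
H(X_1\mid Z)\ge(1-u\delta)\ln2-O(\delta^2).
$$

Expanding $H(Z)$ and $h(4\delta)$ and dividing by $\delta$ gives

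$$
1\ge(u-4)\ln(e/\delta)-\sum_wu_w\ln u_w+4\ln4-u\ln2-O(\delta).\tag{4}
$$

The first term on the right is nonnegative and the others are bounded, so $u\to4$. Along a subsequence, $(u_w/4)_w$ converges to a law $\nu$ under which $X_3$ and $X_4$ have parameters $\frac12$ and $\frac14$. Couplings of these two bits form a segment, and both endpoints have masses $(\frac12,\frac14,\frac14)$. By concavity, $H(\nu)\ge\frac32\ln2$. Now (4) gives $1\ge4H(\nu)-4\ln2\ge2\ln2$, a contradiction.

Every triple has $B\ge h(2\delta)+h(\delta)>\beta$. For small $\delta$, we also have $h(2\delta)\le\beta<h(4\delta)$. Hence $k_B=2$, and CoCom commits $\{1\}$, $\{2,3\}$, and $\{4\}$. □

By continuity, these budgets include every sufficiently small $\beta$. This proves the sharpness claims in Theorems 3.2 and 3.3.

### 4.2 Long sequences

The limiting factor three persists at arbitrary length. Fix $\kappa\in(0,\frac12)$ and concatenate $m$ independent triples $(Z,Y,Y')$. Here $Z$ and $Y$ are independent bits with parameters $\kappa$ and $a$. If $Z=0$, then $Y'$ is a fresh bit with parameter $a$. Otherwise $Y'=0$.

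As $a\to0$, every coupling of $Z$ and $Y$ has mutual information at most $a\ln(1/\kappa)+O_\kappa(a^2)$. A triple therefore has

$$
\mathrm{TC}^*\le O_\kappa(a)+h((1-\kappa)a)=(1-\kappa+o(1))h(a).
$$

For $\beta=(1-\kappa/2)h(a)$ and small $a$, a certified decoder uses $m$ passes. CoCom cannot combine two bits with parameters in $[a,\frac12]$. It spends three passes on a triple when $Z=0$ and two otherwise, so $\mathbb EN_B=(3-\kappa)m$.

### 4.3 Removing the meet

Let $p_{u,W}$ put mass $1-u$ on one symbol and spread mass $u$ evenly over $W$ others. Its entropy is $h(u)+u\ln W$.

**Tokens.** For $2\le j\le\lfloor\log_2(V-1)\rfloor$, choose $u_j\in(0,1/j)$ so that $p_j=p_{u_j,2^j}$ has entropy $\ln2$. Then $u_j\ge1/j-h(1/j)/(j\ln2)$, and the subtracted terms are summable. By (1), $\psi_j=u_j$ on $(2^{-j},2^{1-j}]$. Hence

$$
\int\psi_M\,d\mu\ge\ln2\sum_ju_j\ge(\ln\ln V-O(1))\ln2 .
$$

At $\beta=\Phi(M)$ we have $k_B=|M|$, while $k_{\rm ent}\le1+\beta/\ln2\le|M|-\ln\ln V+O(1)$. This proves the lower bound in Theorem 3.4(a).

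**Passes.** Fix $\beta$ and $k$. For $1\le j\le k$, set

$$
g=\frac{k(\beta+2)}\beta,\qquad u_j=g^{-j},\qquad V_j=\lceil e^{\beta/u_j}\rceil,\qquad p_j=p_{u_j,V_j}.
$$

Every entropy exceeds $\beta$, so the entropy-only rule takes $k$ passes on the product target.

Let $s_0=0$ and $s_j=\ln(V_j/u_j)\le(\beta+1)/u_j$. By (1), $\psi_j(e^{-s})\le\min\{u_j,V_je^{-s}\}$. Using $\psi_M\ge\psi_j$ for $s\in[s_{j-1},s_j)$ gives

$$
\Phi(M)\le\sum_j\big(u_js_{j-1}+V_je^{-s_j}\big)\le\frac{k(\beta+2)}g=\beta .
$$

Thus CoCom takes one pass. The construction needs $V_k+1$ symbols, and $\ln\ln V_k=(1+o(1))k\ln k$. Taking the largest $k$ that fits proves the lower bound in Theorem 3.4(b).

## 5 Conclusion and Future Work

Under a worst-case total-correlation budget, the best certificate admits at most two more tokens than the majorization bound. With exact marginals and a fixed order, it saves at most a constant factor in target-averaged passes, and this factor tends to three at small budgets. The exact value of $\rho(\beta)$ at intermediate budgets remains open, as does a comparison between adaptive orders.

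## A Theoretical Details and Proofs

### A.1 Notation and the envelope

We apply $\mathrm{TC}^*$ and $\Phi$ to arbitrary finite lists of finite distributions. A coupling $z$, with total correlation $\mathrm{TC}(z)$, may itself be one entry of a list. The empty family has a point mass as its coupling. We use three standard facts.

- **Grouping.** If $z$ couples $p_T$ and $T\subseteq S$, the chain rule gives $\mathrm{TC}^*(S)\ge\mathrm{TC}(z)+\mathrm{TC}^*(z,p_{S\setminus T})$.
- **Gluing.** If two lists share exactly one entry, the $\mathrm{TC}^*$ of their union is at least the sum of their values. Make the optimal couplings conditionally independent given that entry.
- **Coarsening.** Replacing variables by functions of them cannot increase $\mathrm{TC}^*$. Extend any coupling of the functions to the original variables and apply data processing.

Write $G_p(y)=\sum_{v:\,p(v)\le y}p(v)$, so that $\int G_p\,d\mu=H(p)$.

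*Proof of Lemma 3.1.* The map $p\mapsto\psi_p(y)$ is symmetric and concave. Hence $p\preceq q$ implies $\psi_p\ge\psi_q$. In particular $\psi_{m_S}\ge\psi_S$, so $H(m_S)\ge\int\psi_S\,d\mu\ge\max_iH_i$. Every coupling is majorized by each marginal and therefore by $m_S$, so its entropy is at least $H(m_S)$. This proves (a).

Part (b) follows from $\sum_i\psi_i-\psi_S=\min_j\sum_{i\ne j}\psi_i$.

The identity in (2) follows from $x+y-\max\{x,y\}=\min\{x,y\}$. If $a\le\min\{\varepsilon(p),\frac12\}$, then $p\preceq(1-a,a)$, which gives the inequality. If $S\cap T=\{j\}$, the excess in (c) is $\int(\min\{\psi_S,\psi_T\}-\psi_j)\,d\mu\ge0$. □

### A.2 Deleting two positions

**Lemma A.1.** *Every family $p_S$ has a coupling $z$ with $\varepsilon(z)=\varepsilon_S$ and $\mathrm{TC}(z)\ge\Phi(S)-\min\{1,2\varepsilon_S\}$.*

*Proof.* Repeatedly choose a largest residual entry from each marginal. Give the resulting tuple the smallest of these masses, and subtract that mass from each chosen entry. Each step exhausts an entry, so the procedure ends and the tuples are distinct. The assigned masses are nonincreasing, and the first is $1-\varepsilon_S$.

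At the first step with mass at most $y$, some marginal has all residual entries at most $y$. The mass remaining at that step is $G_z(y)$. Thus

$$
G_z(y)\le\max_i\sum_v\min\{p_i(v),y\}=\psi_S(y)+y ,
$$

which also holds if no such step occurs. Integration gives $H(z)\le\int\psi_S\,d\mu+1$.

If $\varepsilon_S\le y<1-\varepsilon_S$, then $G_z(y)=\varepsilon_S=\psi_S(y)$ by (1). For $\varepsilon_S<\frac12$, the excess $y\,d\mu=dy$ is therefore needed only on a set of length $2\varepsilon_S$. □

**Lemma A.2.** *If $p,q,r$ have uncertainty at least $a$, where $0\le a\le\frac14$, then $\mathrm{TC}^*(p,q)\ge a\ln2$ and $\mathrm{TC}^*(p,q,r)\ge h(a)$.*

*Proof.* Each distribution has an event of probability in $[a,\frac12]$. If its uncertainty is at most $\frac12$, take the complement of its mode. Otherwise all atoms are below $\frac12$. Take one of mass at least $a$ if it exists. If none does, collect atoms until their mass first reaches $a$, at which point it is below $2a$.

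By coarsening, it suffices to couple the indicators. Nesting two events of probabilities $a_1\le a_2\le\frac12$ gives mutual information at least $a_1\ln(1/a_2)\ge a\ln2$.

For three events of probabilities $a_1\le a_2\le a_3\le\frac12$, make the first the intersection of the others. This is feasible because $1-a_2-a_3+a_1\ge0$. Its indicator is then determined by the other two, so the total correlation is at least $h(a_1)\ge h(a)$. □

*Proof of Theorem 3.2.* By Lemma 3.1(a) and Proposition 4.1, it remains to prove $\Phi(T)\le\mathrm{TC}^*(S)$. Let $a=\varepsilon_T$. Both deleted marginals $p,q$ have uncertainty at least $a$. Note that $h(\frac14)>\frac12$.

If $a\ge\frac14$, two applications of (2) give $\Phi(S)\ge\Phi(T)+1$. Lemma A.1 then yields $\mathrm{TC}^*(S)\ge\Phi(S)-1\ge\Phi(T)$.

If $a<\frac14$, take the coupling $z$ of $T$ from Lemma A.1. Grouping and Lemma A.2 give

$$
\mathrm{TC}^*(S)\ge\mathrm{TC}(z)+\mathrm{TC}^*(z,p,q)\ge\Phi(T)-2a+h(a).
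$$

By concavity, $h(a)\ge4a\,h(\frac14)\ge2a$. □

### A.3 Cutting an interval once

The constant three needs a finer estimate of the slack. Write $\varepsilon_{(1)}\ge\varepsilon_{(2)}\ge\cdots$ for the sorted uncertainties of a family. We interpret $a\ln(b/a)$ as zero at $a=0$.

**Lemma A.3.** *If $a=\varepsilon(q)\le\varepsilon(p)=b$, then*

$$
\int\min\{\psi_p,\psi_q\}\,d\mu\le\mathrm{TC}^*(p,q)+a\ln(b/a)+5a.\tag{5}
$$

*For every family $S$ of at least two marginals,*

$$
\Phi(S)\le\mathrm{TC}^*(S)+\varepsilon_{(2)}\ln(\varepsilon_{(1)}/\varepsilon_{(2)})+7\varepsilon_{(2)}.\tag{6}
$$

*Proof.* For (5), assume $a>0$, since otherwise $\psi_q=0$. For $r\in\{p,q\}$, arrange the atoms of $r$ in increasing order as right-closed intervals partitioning $(0,1]$. Couple $p$ and $q$ through one uniform point. Let $f_r(u)$ be the length of the $r$-interval containing $u$. Let $c(u)$ be the length of the intersection of the two intervals, which we call a cell.

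Mutual information is an average of nonnegative divergences, one for each symbol of $q$. Discarding the mode of $q$ leaves

$$
\mathrm{TC}^*(p,q)\ge\int_0^a\ln\frac1{\max\{f_p,f_q\}}\,du-\int_0^a\ln\frac{\min\{f_p,f_q\}}c\,du .
$$

The first integral equals $\int\min\{a,G_p,G_q\}\,d\mu$, because $\{f_r\le y\}=(0,G_r(y)]$. The second integrand vanishes on cells that are whole $p$-intervals. A $q$-interval of length $x$ contains at most two other cells, each contributing at most $c\ln(x/c)\le x/e$. Therefore

$$
\mathrm{TC}^*(p,q)\ge\int\min\{a,G_p,G_q\}\,d\mu-a.\tag{7}
$$

We next show that, for $r\in\{p,q\}$,

$$
\int\big(\min\{a,\psi_r\}-G_r\big)_+d\mu\le2a+a\ln(\varepsilon(r)/a).\tag{8}
$$

Put $y_0=f_r(a)$. For $y\ge y_0$ we have $G_r(y)\ge a$, so the integrand vanishes. Apart from the mode, at most $\varepsilon(r)/y_0$ atoms have mass at least $y_0$. By (1), the integrand for $y<y_0$ is at most

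$$
y\,\#\{v:y<r(v)<y_0\}+\min\{a,\;y\,\varepsilon(r)/y_0\}.
$$

Over $(0,y_0)$, the first term integrates to $\sum_{r(v)<y_0}r(v)\le a$. The second integrates to $a+a\ln(\varepsilon(r)/a)$. This proves (8).

Since $\psi_q\le a$, the function $\min\{\psi_p,\psi_q\}$ is at most $\min\{a,G_p,G_q\}$ plus the two integrands in (8). Combining (7) and (8) proves (5).

For (6), let $d$ be least confident in $S$, and apply Lemma A.1 to $S\setminus\{d\}$. The resulting $z$ satisfies $\psi_z\ge\psi_{S\setminus\{d\}}$ by majorization. Hence (2) gives

$$
\Phi(S)\le\mathrm{TC}(z)+2\varepsilon_{(2)}+\int\min\{\psi_d,\psi_z\}\,d\mu .
$$

Now apply (5) to $(p_d,z)$, followed by grouping. □

**Lemma A.4.** *Let $0<\beta\le\frac18$. An interval $I$ with $\mathrm{TC}^*(I)\le\beta$ splits into at most two intervals of total envelope cost at most $(1+\eta(\beta))\beta$.*

*Proof.* If $|I|\le2$, use singletons. If $\varepsilon_{(2)}=0$, then $\Phi(I)=0$. Assume neither holds, and put $\ell=\ln(1/\beta)$.

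Since $\beta<\frac14\ln2$, Lemma A.2 gives $\varepsilon_{(2)}\le2\beta$ and $h(\varepsilon_{(3)})\le\beta$. The latter implies $\varepsilon_{(3)}\le\beta$ and then $\varepsilon_{(3)}\le\beta/\ell$.

Let $d$ be least confident. Name its two sides $L$ and $R$ so that $a:=\varepsilon_L\le\varepsilon_R$. Then $a\le\varepsilon_{(3)}$. Let $z$ be the coupling of $L$ from Lemma A.1. The two largest uncertainties in the list $(z,p_R)$ are $\varepsilon_{(2)}$ and $\varepsilon_{(3)}$. Lemma A.1, inequality (5), and inequalities (6) and (2) give, respectively,

$$
\begin{aligned}
\mathrm{TC}(z)&\ge\Phi(L)-2a,\\
\mathrm{TC}^*(z,p_d)&\ge\textstyle\int\min\{\psi_L,\psi_d\}\,d\mu-a\ln(1/a)-5a,\\
\mathrm{TC}^*(z,p_R)&\ge\Phi(R)+h(a)-\varepsilon_{(3)}\ln(\varepsilon_{(2)}/\varepsilon_{(3)})-7\varepsilon_{(3)}.
\end{aligned}
$$

By grouping and gluing along $z$, the left sides sum to at most $\mathrm{TC}^*(I)$. The gain $h(a)$ cancels the loss $a\ln(1/a)$. Thus

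$$
\Phi(L\cup\{d\})+\Phi(R)\le\beta+\varepsilon_{(3)}\big[\ln(2\beta/\varepsilon_{(3)})+14\big].
$$

The last term is increasing in $\varepsilon_{(3)}$ on $(0,2\beta]$. At $\beta/\ell$ it equals $\beta\eta(\beta)$. □

### A.4 Counting passes

For a set cost $D$, let $D_t$ be its value under the marginals conditional on $X_{<t}$. Revealed positions have point-mass marginals.

**Lemma A.5.** *Let $D\ge0$ be concave in the marginals and superadditive on sets sharing at most one position. Suppose that, for a deterministic prefix decoder, consecutive pass starts $t<t'\le n$ always satisfy $D_t([t,t'])\ge\beta$. Then for $J=[l,r]$ and $s\le l$,*

$$
\mathbb E[\text{number of starts in }J\mid X_{<s}]\le1+D_s(J)/\beta .
$$

*Proof.* Conditional marginals are martingales. By Jensen's inequality, $D_t(S)$ is a supermartingale for each fixed $S$. The prefix $X_{<t}$ determines whether $t$ is a start and, if so, the next start $t'$.

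Let $U_t$ count the starts in $(t,r]$. We show by backward induction that, whenever $t\le r$ is a start,

$$
\beta\,\mathbb E[U_t\mid X_{<t}]\le D_t([t,r]).
$$

If there is no later start up to $r$, then $U_t=0$. Otherwise,

$$
\begin{aligned}
D_t([t,r])&\ge D_t([t,t'])+D_t([t',r])\\
&\ge\beta+\mathbb E[D_{t'}([t',r])\mid X_{<t}]\ \ge\ \beta\,\mathbb E[1+U_{t'}\mid X_{<t}].
\end{aligned}
$$

Since $U_t=1+U_{t'}$, this completes the induction.

Let $\sigma$ be the first start in $J$, or $r+1$ if there is none. It is a bounded stopping time with $\sigma\ge s$. The hypotheses make $D$ nondecreasing under inclusion, so the expected count given the history at $\sigma$ is at most $1+D_\sigma(J)/\beta$. Optional stopping finishes the proof. □

*Proof of Theorem 3.3.* CoCom's prefix is maximal, so $\Phi_t([t,t'])\ge B_t([t,t'])>\beta$. By Lemma 3.1, Lemma A.5 applies with $D=\Phi$.

Condition on the randomness of $A$ and on a history $X_{<s}$ at which it commits $I$. For any partition of $I$ into intervals $J_1,\dots,J_k$ chosen from this history, the expected number of CoCom starts in $I$ is at most

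$$
k+\frac1\beta\sum_j\Phi_s(J_j).\tag{9}
$$

The commitments of $A$ partition $[1,n]$. Summing (9) over them and taking expectations therefore bounds $\mathbb EN_B$. We use three partitions.

First, isolate the two least confident positions, or use singletons if $|I|\le2$. Then $k\le5$, and Lemma 3.1(c) and Theorem 3.2 bound the total cost by $\mathrm{TC}^*(I)$. This proves (3) and $\rho\le6$.

Second, leave $I$ whole. For certified $I$, Lemma A.1 gives $\Phi_s(I)\le\beta+1$, so $\rho\le2+1/\beta$.

Third, for $\beta\le\frac18$, use Lemma A.4 to obtain $\rho\le3+\eta(\beta)$. Proposition 4.1 supplies the lower bound. □

### A.5 Upper bounds for the entropy-only rule

Suppose $H(q)\le\theta$ with $\theta>0$, and put $f(s)=\psi_q(e^{-s})$. Then

$$
f(s)\le\varepsilon(q),\qquad f(s)\le Ve^{-s},\qquad f(s)\le\theta/s\ \ \text{for }s\ge2.\tag{10}
$$

All three follow from (1). The last also uses $s\min\{x,e^{-s}\}\le x\ln(1/x)$ for $x\le\frac12$. This is immediate for $x\le e^{-s}$. On $[e^{-s},\frac12]$ it follows from concavity by checking the endpoints.

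We have $\varepsilon(q)\le-\ln\max_vq(v)\le\theta$. Every atom other than the mode is thus at most $\theta$, which gives $\varepsilon(q)\ln(1/\theta)\le\theta$. With $\lambda=\max\{2,\ln(1/\theta)\}$, it follows that $\varepsilon(q)\le2\theta/\lambda$.

Apply the first bound of (10) on $[0,\lambda]$, the third on $[\lambda,\lambda+\ln V]$, and the second beyond. Any family $(q_i)$ with entropies at most $\theta$ then satisfies

$$
\int\max_i\psi_{q_i}\,d\mu\le\Lambda\theta,\qquad\Lambda=3+\ln(1+\tfrac12\ln V).\tag{11}
$$

This also holds for $\theta=0$.

We *truncate* $p_i$ at $\theta$ by mixing it with the point mass at its mode until its entropy is $\min\{H_i,\theta\}$. The result $q_i$ majorizes $p_i$, so $\psi_{q_i}\le\psi_i$.

*Proof of Theorem 3.4(a).* Put $r=\lceil\Lambda\rceil$. We must show $k_{\rm ent}\ge k_{\rm opt}-r-1$, so assume $k_{\rm opt}\ge r+2$. Theorem 3.2 gives a set $T$ of size $k_{\rm opt}-2$ with $\Phi(T)\le\beta$.

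Sort its entropies as $H_{(1)}\ge H_{(2)}\ge\cdots$ and truncate at $\theta=H_{(r)}$. Since $\psi_T\le\max_i\psi_{q_i}+\sum_i(\psi_i-\psi_{q_i})$, inequality (11) gives

$$
\int\psi_T\,d\mu\le r\theta+\sum_{i\in T}(H_i-\theta)_+=\sum_{j\le r}H_{(j)} .
$$

Hence $\sum_{j>r}H_{(j)}\le\Phi(T)\le\beta$. This sum is $B_{\rm ent}$ of $T$ after its $r-1$ largest entropies are deleted. Section 4.3 gives the lower bound. □

*Proof of Theorem 3.4(b).* Put $\bar H_i=\min\{H_i,\beta\}$ and $D(S)=\sum_{i\in S}\bar H_i-\max_{i\in S}\bar H_i$. As in Lemma 3.1, $D$ is concave and superadditive on sets sharing at most one position. Also, $B_{\rm ent}(S)>\beta$ implies $D(S)\ge\beta$. By Lemma A.5 and the summation following (9), it suffices to prove

$$
D(I)\le(1+o(1))\,\beta K/\ln K,\qquad K=\ln\ln V,
$$

uniformly over sets $I$ with $|I|\ge3$ and $\mathrm{TC}^*(I)\le\beta$. Smaller sets have $D\le\beta$.

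Delete the two least confident positions and truncate the rest at $\beta$. Write $f_i(s)=\psi_{q_i}(e^{-s})$, $F=\max_if_i$, and $E=\sum_if_i-F$. Then $\int f_i\,ds\le\beta$. Theorem 3.2 and Lemma 3.1(b) give $\int E\,ds\le\beta$. Hence

$$
D(I)\le3\beta+\int_0^\infty F\,ds .
$$

Let $s_0=\max\{2,\beta\}$. By (10), the integral of $F$ outside $[s_0,\ln V]$ is at most $s_0+1$. For $s\ge s_0$ we have $F(s)\le\beta/s$. Each $f_i$ is nonincreasing there, by the equality in (1) and $\max_vq_i(v)\ge e^{-\beta}$.

For large $V$, set $\gamma=(\ln K)^{-2}$ and $\Delta=\ln K-4\ln\ln K>0$. Cover $[s_0,\ln V]$ by at most $K/\Delta+1$ consecutive windows $[x,xe^\Delta]$, starting at $s_0$. In each window, let $s^*$ be the last point with $F(s^*)\ge\gamma\beta/s^*$. The part after $s^*$, or the whole window if no such point exists, contributes at most $\gamma\beta\Delta$.

Choose $i$ with $f_i(s^*)=F(s^*)$. At earlier points of the window,

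$$
f_i(s)\ge\gamma\beta/s^*\ge\gamma e^{-\Delta}F(s).
$$

If $f_i(s)<F(s)$, then $E(s)\ge f_i(s)$. Thus $F\le f_i+\gamma^{-1}e^\Delta E$ on this part of the window. Summing over windows gives

$$
\int_0^\infty F\,ds\le s_0+1+\beta\Big(\frac K\Delta+1\Big)(1+\gamma\Delta)+\frac{\beta e^\Delta}\gamma=(1+o(1))\frac{\beta K}{\ln K}.
$$

Section 4.3 gives the matching lower bound. □
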